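# The Price of Local Estimation in Learning Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of cascades needed to learn an Independent Cascade (IC) influence function by *local estimation*, in which each node's incoming edge probabilities are computed from the seed sets and the activation times in its own neighborhood. We construct networks with $n$ nodes and $r$ edges, with $r$ ranging from order $n$ to order $n^2$, on which every such method needs $\Omega(r/(\epsilon\log n))$ cascades to reach excess squared error $\epsilon\le c/\log^2 n$, for an absolute constant $c>0$. The bound holds even if the nodes share a small constant times $n$ bits of arbitrary advice. It is tight up to logarithmic factors, since local maximum likelihood over all time steps needs $\widetilde O(r/\epsilon)$ cascades on every network and for every seed distribution. By contrast, global error minimization, which need not be computationally efficient, uses only $O(n/\epsilon^2)$ cascades and no activation times. At a small constant accuracy, the gap on dense networks is $n^{1.99}$ against $O(n)$.

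## 1 Introduction

Predicting how far a rumor or a product will spread requires a model of influence, and the model has to be fitted to past cascades. For the IC model [2] there is a standard way to do this when activation times are recorded. The likelihood splits into one term per node, so one solves a small estimation problem at each node and assembles the answers into a network [3, 4].

Narasimhan, Parkes and Singer [1] asked how well the assembled network predicts influence. They proved a sample complexity of $\widetilde O(nr^3/\epsilon^2)$ for a local estimator that uses the first step of each cascade, under assumptions on the weights and the seeds. For a global estimator that sees only the final influenced sets, they proved $\widetilde O(n^3r/\epsilon^2)$. They attributed the worse dependence on $r$ in the first bound to estimating parameters as an intermediate step, and asked whether later time steps could give a better result.

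Two upper bounds cannot show that either approach is worse. Local methods have the more detailed data, and their apparent disadvantage might come only from the analysis or from the choice of estimator. This raises the following question:

*Does local estimation inherently need more cascades?*

We show that it does, and we determine its worst-case sample complexity up to logarithmic factors for $\epsilon\le c/\log^2n$. As in [1], a learner must return an IC model on the given graph.

**Main results.**

- **A lower bound for all local learners.** On suitable networks, every local learner needs $\Omega(r/(\epsilon\log n))$ cascades when $\epsilon\le c/\log^2 n$. For larger $\epsilon\le c$, the bound weakens by a factor $(r/n)^{O(\sqrt\epsilon)}$ (Theorem 1). A similar bound holds for $\epsilon\le c/\log^3n$ when nodes are seeded independently at a low rate (Theorem 2).

- **A nearly matching local algorithm.** Local maximum likelihood over all time steps needs $\widetilde O(r/\epsilon)$ cascades and polynomial time, with no assumption on the weights or the seeds (Theorem 3).

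- **A separation from global learning.** Final influenced sets suffice to learn from $O(n/\epsilon^2)$ cascades in general, and from $O(n/\epsilon)$ under the seed distribution of Theorem 1 (Proposition 4). For $\epsilon\le c/\log^2n$, locality thus costs a factor of the average degree on those instances, up to a logarithm.

The lower bounds are the main contribution. The upper bounds use standard tools.

**Related work.** The estimators in [1, Section 4.1] and [3, 4] are local in our sense. So is the closed-form estimator of Zhang et al. [5], once clipped to $[0,1]$. Combining their entrywise guarantee with the Lipschitz lemma of [1] gives a sample complexity of $\widetilde O(r^2/\epsilon)$, under independent seeding and with their nondegeneracy parameters held fixed. The lower bounds in [3, 4, 6] concern recovery of the graph or its weights, which accurate prediction does not require. Du et al. [7], He et al. [8], and Wilinski and Lokhov [9] develop methods aimed directly at prediction. Proposition 4(a) adapts the Rademacher argument of [8] for mixtures of reachability indicators. We know of no earlier lower bound that separates local from global learning of influence.

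In distributed learning, it is known that averaging separately fitted estimators preserves their bias [10]. Our example exploits the same effect, but we must handle arbitrary local rules. We reduce to a problem of estimation with limited communication, of the kind studied in [11, 12]. Those works bound information and expected risk, whereas our reduction needs an exponentially small probability of success. We obtain this from a reverse hypercontractive inequality (see [13]), proved here in the form we need. The idea of using such inequalities for strong converses is due to Liu, van Handel and Verdú [14]. Theorem 3 applies the classical Hellinger analysis of maximum likelihood to whole trajectories, as in [15].

## 2 Preliminaries

**The IC model.** Let $G=(V,E)$ be a known directed graph without self-loops, with $n$ nodes and $r\ge1$ edges. Write $N(v)$ for the in-neighbors of $v$. Each edge $(a,v)$ is *live* independently with probability $w(a,v)\in[0,1]$. Given a seed set $X$, the activation time of a node is its distance from $X$ along live edges, and the node is influenced if that distance is finite. Let $R_u$ be the set of nodes with a live path to $u$, including $u$ itself. The influence function is

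$$F^w_u(X)=\mathbf P(R_u\cap X\neq\emptyset).\tag{1}$$

**Observations and error.** A sample consists of $m$ independent cascades whose seed sets $X^1,\dots,X^m$ are drawn from a distribution $\mu$. Under *full observation* the learner sees all activation times. Under *partial observation* it sees only the seed sets and the influenced sets. For learned weights $\hat w$, the excess squared error of [1] equals

$$\mathcal E(\hat w)=\frac1n\sum_{u\in V}\mathbf E_{X\sim\mu}\big(F^{\hat w}_u(X)-F^w_u(X)\big)^2 .$$

**Definition 1 (Local learner).** *The view of a node $v$ consists of the $m$ seed sets and the activation times of $N(v)\cup\{v\}$ in the $m$ cascades. A learner is local if, for every $v$, its output $\hat w(\cdot,v)\in[0,1]^{N(v)}$ is a function of the view of $v$ and of a shared random string independent of the sample. It has $s$ bits of advice if these functions also receive a common $s$-bit string, chosen with knowledge of the whole sample and the true weights.*

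The functions may differ between nodes, may depend on $G,\mu,m$ and $\epsilon$, and need not be efficiently computable. Advice covers, for example, regularization parameters selected from a finite list by global cross-validation.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. We have not optimized them.

## 3 Lower bounds for local estimation

For integers $n$ and $k$ with $C\le k\le cn$, put $d=\lfloor n/8\rfloor$. The acyclic graph $G_{n,k}$ has four layers:

- *sources* $a_1,\dots,a_d$ and $b_1,\dots,b_d$;
- *relays* $v_1,\dots,v_k$, each with an edge from every source;
- a *hub*, with an edge from every relay;
- the remaining nodes, called *followers*, each with an edge from the hub.

There are $r=\Theta(nk)$ edges and at least $n/2$ followers.

**Theorem 1 (Sample complexity of local learners).** *Let $C\le k\le cn$ and $0<\epsilon\le c$. On $G_{n,k}$, let $\mu$ give probability $1/2$ to $\{b_1\}$ and probability $1/(2d)$ to each $\{b_1,a_j\}$. Suppose a local learner has at most $cn$ bits of advice and receives*

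$$m\le \frac{c\,n\,k^{1-C\sqrt\epsilon}}{\epsilon\ln k}$$

*fully observed cascades. Then for some true weights, $\mathbf P(\mathcal E(\hat w)\le\epsilon)\le e^{-cn}$.*

For $\epsilon\le c/\ln^2n$, the threshold is $\Omega(r/(\epsilon\log n))$. For $k=\lfloor cn\rfloor$ and a small enough constant $\epsilon$, it is $\Omega(n^{1.99})$.

The hard weights are indexed by $\theta\in\{0,1\}^d$. With $\tau$ of order $\sqrt\epsilon$, we set

$$w(b_j,v_\ell)=\frac1k,\qquad w(a_j,v_\ell)=\frac{\tau\theta_j}{k},\tag{2}$$

and give every other edge weight 1. Adding $a_j$ to the seed set then raises the influence on each follower by about $\tau\theta_j$. A learner that pools the relays can measure this effect directly.

Informally, a single relay is activated about $m/r$ times by each pair $\{b_1,a_j\}$. It therefore cannot tell whether $\theta_j=0$ unless $m$ is about $r/\epsilon$. When $\theta_j=0$, its estimate can err only upwards, and the hub adds up the errors of all $k$ relays.

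This intuition is not a proof. The relays might use unusual estimators, and the hub might discard or reweight relays after seeing the data. The proof in Appendix A has three steps.

1. **Accurate prediction reveals $\theta$.** The marginal gains of the sources $a_j$ in the learned model must be nearly proportional to $\theta$.

2. **The learned model yields a short protocol.** Each relay ranks the sources using its learned weights. The relays then take turns picking their highest-ranked remaining sources, up to prescribed quotas. If the model reveals $\theta$, then with constant probability some choice of quotas makes the picked set close to the support of $\theta$. The weights into the hub and the followers affect only the quotas.

3. **Every fixed protocol fails with overwhelming probability.** We replace the independent data of the relays by data generated from one common, weakly informative signal. Reverse hypercontractivity shows that a short protocol cannot do much better on the true data than on the replacement. The resulting bound is small enough to sum over all quotas and all advice strings.

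The proof uses locality only at the relays. The theorem therefore also holds if every node sees the activation times of all its ancestors.

The weights 0 and 1 are not essential either. Clip them to $[\lambda,1-\lambda]$ with $\lambda=\sqrt\epsilon/(100mr)$. This changes each $F_u(X)$ by at most $\sqrt\epsilon$, and the law of the sample by at most $1/100$ in total variation. Theorem 1, applied at accuracy $4\epsilon$, then rules out success with probability $1/2$.

### 3.1 Independent seeding

The guarantees in [1, Proposition 5] and [3, 5] assume that nodes are seeded independently. This assumption alone does not remove the obstacle.

**Theorem 2 (Lower bound under independent seeding).** *Let $0<\epsilon\le c/\ln^3n$ and $C\le k\le cn/\ln(n/\epsilon)$. On $G_{n,k}$, seed every node independently with probability $\kappa=32\ln(n/\epsilon)/d$. Suppose a local learner has at most $cn$ bits of advice and receives*

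$$m\le \frac{c\,nk}{\epsilon\ln^2(n/\epsilon)}$$

*fully observed cascades. Then for some true weights, $\mathbf P(\mathcal E(\hat w)\le\epsilon)\le1/n$.*

The proof is in Appendix A.5.

## 4 Upper bounds

We first show that the lower bounds are nearly attained. The proofs for this section are in Appendix B.

**Theorem 3 (Local estimation from all time steps).** *For $\epsilon,\delta\in(0,1)$ there is a local learner, without advice and with running time polynomial in $n$, $1/\epsilon$ and $1/\delta$, that has the following guarantee. For every $G$, $\mu$ and $w\in[0,1]^E$, it achieves $\mathcal E(\hat w)\le\epsilon$ with probability at least $1-\delta$ from $O\big(\frac r\epsilon\ln\frac{2r}{\epsilon\delta}\big)$ fully observed cascades.*

### 4.1 Global learning

Without locality, the dependence on the number of edges disappears.

**Proposition 4 (Global learning under partial observation).** *Let $G$ and $w$ be arbitrary.*

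*(a) For every $\mu$, minimizing the empirical squared loss over $[0,1]^E$ achieves $\mathcal E(\hat w)\le\epsilon$ with probability at least $1-\delta$ from $O((n+\ln(1/\delta))/\epsilon^2)$ partially observed cascades.*

*(b) If $\mu$ is known and supported on at most $n$ sets, there is a learner that uses $m$ partially observed cascades and satisfies $\mathbf E\,\mathcal E(\hat w)\le4n/m$.*

We make no claim about the running time of these two learners. Part (b) applies to the graph and seed distribution of Theorem 1. For $\epsilon\le c/\ln^2n$, local learners there need $\Omega(k/\log k)$ times as many cascades as global ones.

### 4.2 Fixed degree and seeding rate

Assumption 1 of [1] requires independent seeding at rate $\kappa$, weights at least $\lambda$, and $\prod_{a\in N(v)}(1-w(a,v))\ge\gamma$ for all $v$. It forces every in-degree to be at most $\ln(1/\gamma)/\lambda$. Our hard instances do not satisfy it with $\kappa,\lambda,\gamma$ held constant. This is unavoidable, because in that regime the sample complexity does not grow with the network.

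**Proposition 5 (A bound independent of network size).** *Suppose nodes are seeded independently with probability $\kappa\in(0,1)$ and all in-degrees are at most $d_{\max}$. There is a local learner that uses only the first time step and satisfies*

$$\mathbf E\,\mathcal E(\hat w)\le\frac{2d_{\max}^2}{m\,\kappa^3(1-\kappa)^{d_{\max}}}.$$

## 5 Conclusion

For $\epsilon\le c/\log^2n$, the distribution-free sample complexity of local estimation in the IC model is $r/\epsilon$ in the worst case, up to logarithmic factors. Using later time steps attains this rate, and no other local rule improves on it by more than those factors. A larger improvement requires coordinating the estimates at different nodes, or returning a predictor that is not an IC model. We have not determined whether the factor $k^{-C\sqrt\epsilon}$ in Theorem 1 can be removed at constant accuracy.

# Appendix

## A Proofs for Section 3

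Sections A.1 and A.2 prove the bound for short protocols. Section A.3 connects it to influence functions, and Sections A.4 and A.5 deduce the two theorems.

### A.1 A reverse hypercontractive inequality

**Lemma 6 (Reverse hypercontractivity).** *Let $0<\eta<1$, $0<\rho\le1/4$ and $0<8\phi\le1-\rho^\eta$. Let $(Z_i,D_i)$, $i\in[m]$, be independent pairs of bits with*

$$\mathbf P(Z_i=1)=q_i,\qquad \mathbf P(D_i=1\mid Z_i)=\pi_i+\rho(Z_i-q_i),$$

*where $0<\pi_i\le1/2$ and $\rho q_i\le\phi\pi_i$. Then every nonzero $f:\{0,1\}^m\to[0,\infty)$ satisfies*

$$\mathbf E\ln\mathbf E[f(D)\mid Z]\ \ge\ \frac1{1-\eta}\ln\mathbf E\big[f(D)^{1-\eta}\big].\tag{3}$$

*Proof.* The conditional probabilities lie strictly between 0 and 1, so by continuity we may assume $f>0$.

**One coordinate.** Let $m=1$, drop the index, and scale $f$ so that $\mathbf Ef(D)=1$. Put

$$y=f(1)-1,\qquad \zeta=f(1)-f(0)=\frac{y}{1-\pi}.$$

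Then $|\zeta|\le2|y|$ and $-2\le\zeta\le1/\pi$.

We have $\mathbf E[f(D)\mid Z]=1+x$, where $x=\rho(Z-q)\zeta$ has mean zero. If $\zeta\ge0$ then $x\ge-\phi$, and otherwise $x\ge-2\rho$. In both cases $x\ge-1/2$, and so $\ln(1+x)\ge x-\min(x^2,|x|)$. Moreover,

$$\mathbf Ex^2\le\rho^2q\zeta^2\le4\phi\pi\rho y^2,\qquad \mathbf E|x|\le2\rho q|\zeta|\le4\phi\pi|y|.$$

The left side of (3) is therefore at least $-4\phi\pi\min(\rho y^2,|y|)$.

For the right side, define, for $t>-1$,

$$h(t)=1-(1+t)^{-\eta},\qquad \Psi(t)=\int_0^th=t-\frac{(1+t)^{1-\eta}-1}{1-\eta}\ \ge0 .$$

Since $\ln z\le z-1$ and $\mathbf Ef(D)=1$, the right side of (3) is at most

$$-\mathbf E\,\Psi(f(D)-1)\le-\pi\Psi(y).$$

The function $h$ is increasing and concave, with $h(0)=0$ and $h(1/\rho)\ge1-\rho^\eta\ge8\phi$. Hence $h(t)$ has the sign of $t$, and $|h(t)|\ge8\phi\min(\rho|t|,1)$. Integrating gives $\Psi(y)\ge4\phi\min(\rho y^2,|y|)$. This proves the case $m=1$.

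**Induction.** Write $D=(D_1,D')$ and $Z=(Z_1,Z')$, and put

$$g(b)=\big(\mathbf E[f(b,D')^{1-\eta}]\big)^{1/(1-\eta)}.$$

For fixed $Z_1$, the map $(t_0,t_1)\mapsto\ln\sum_b\mathbf P(D_1=b\mid Z_1)e^{t_b}$ is convex and increasing. Evaluate it at $t_b=\ln\mathbf E[f(b,D')\mid Z']$. Jensen's inequality and the induction hypothesis give

$$\mathbf E_{Z'}\ln\mathbf E[f(D)\mid Z]\ \ge\ \ln\mathbf E[g(D_1)\mid Z_1].$$

Now average over $Z_1$ and apply the case $m=1$ to $g$. $\square$

### A.2 Short protocols cannot recover $\theta$

Let $\theta$ be uniform on $\{0,1\}^d$. Given $\theta$, let $D^1,\dots,D^k\in\{0,1\}^m$ have mutually independent entries, with $\mathbf P(D^\ell_i=1)=\pi_i(\theta)$. We assume that there are numbers $p_i$, not depending on $\theta$, such that

$$0<p_i\le1/k,\qquad p_i\le\pi_i(\theta)\le(1+\tau)p_i\quad\text{for all }i,\theta.\tag{4}$$

We also assume that

$$k\ge C,\qquad 0<\tau\le2^{-13},\qquad m\le\frac{c\,d\,k^{1-4096\tau}}{\tau^2\ln k}.\tag{5}$$

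A *rectangle* is a set $A_1\times\dots\times A_k$ with each $A_\ell\subseteq\{0,1\}^m$.

**Lemma 7 (Exponentially small success probability).** *Assume (4) and (5). Let $\hat\theta(D^1,\dots,D^k)\in\{0,1\}^d$ be constant on each cell of a partition into at most $(k+1)^d$ rectangles. Then*

$$\mathbf P\big(\|\hat\theta-\theta\|_1\le d/4\big)\le e^{-d/40}.$$

*Proof.* Call this event $S$. Set

$$\eta=\frac1{256\ln(k+1)},\qquad\phi=\eta+\tau,\qquad\rho=e^{-16\phi/\eta}=e^{-16}(k+1)^{-4096\tau}.$$

As $16\phi\le1$, we have $1-\rho^\eta=1-e^{-16\phi}\ge8\phi$. Define

$$q_i(\theta)=\frac{\pi_i(\theta)-(1-\eta)p_i}{\rho},\qquad q_i^0=\frac{\eta p_i}{\rho}.$$

By (4), $\rho q_i(\theta)\le\phi p_i\le\phi\pi_i(\theta)$. For $k\ge C$ we also have $\pi_i(\theta)\le1/2$ and

$$0<q_i^0\le q_i(\theta)\le e^{16}\sqrt{k+1}/k\le1/2.$$

**A replacement experiment.** Define a law $\mathbf Q$ as follows. Draw $\theta$ uniformly, and then draw independent bits $Z_i$ with means $q_i(\theta)$. Given $Z$, draw all the $D_i^\ell$ independently with means

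$$(1-\eta)p_i+\rho Z_i=\pi_i(\theta)+\rho\big(Z_i-q_i(\theta)\big).$$

This last step does not use $\theta$. Given $\theta$, each vector $D^\ell$ has its original law, but the $k$ vectors now share the same $Z$.

Let $\mathbf Q^0$ be the same experiment with $q_i^0$ in place of $q_i(\theta)$. Under $\mathbf Q^0$ the data are independent of $\theta$, so Hoeffding's inequality gives $\mathbf Q^0(S)\le e^{-d/8}$. Furthermore,

$$\mathbf E_{\mathbf Q^0}\Big(\frac{d\mathbf Q}{d\mathbf Q^0}\Big)^2=\mathbf E_\theta\prod_{i=1}^m\Big(1+\frac{(q_i(\theta)-q_i^0)^2}{q_i^0(1-q_i^0)}\Big)\le\exp\Big(\frac{2m\tau^2}{k\rho\eta}\Big)\le e^{d/16},$$

where the last step uses (5). By Cauchy–Schwarz, $\mathbf Q(S)\le e^{-d/32}$.

**Comparison on rectangles.** Write $\mathbf P_\theta$ and $\mathbf Q_\theta$ for the two laws conditioned on $\theta$, and let $A=\prod_\ell A_\ell$ be nonempty. Jensen's inequality and Lemma 6, applied to the indicator of each $A_\ell$, give

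$$\mathbf Q_\theta(A)=\mathbf E_Z\prod_\ell\mathbf Q(D^\ell\in A_\ell\mid Z)\ \ge\ \exp\Big(\sum_\ell\mathbf E_Z\ln\mathbf Q(D^\ell\in A_\ell\mid Z)\Big)\ \ge\ \mathbf P_\theta(A)^{1/(1-\eta)}.$$

For fixed $\theta$, the event $S$ is a disjoint union of at most $(k+1)^d$ rectangles. Hölder's inequality therefore gives

$$\mathbf P_\theta(S)\le(k+1)^{d\eta}\,\mathbf Q_\theta(S)^{1-\eta}.$$

Averaging over $\theta$ and using concavity, we get $\mathbf P(S)\le e^{d/256}e^{-(1-\eta)d/32}\le e^{-d/40}$. $\square$

### A.3 From a learned network to a protocol

Fix a product distribution $\nu$ on the seed sets of $G_{n,k}$, under which each $a_j$ is seeded with probability $\kappa_j\le1/2$. For a follower $u$, define the marginal gain

$$\Lambda_{u,j}(\hat w)=\mathbf E_{X\sim\nu}\big[F^{\hat w}_u(X\cup\{a_j\})-F^{\hat w}_u(X\setminus\{a_j\})\big].$$

We say that $\hat w$ *reveals* $\theta$ if, for some follower $u$ and some $\Delta>0$,

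$$\frac1d\sum_{j=1}^d\big(\Lambda_{u,j}(\hat w)-\Delta\theta_j\big)^2\le10^{-7}\Delta^2.\tag{6}$$

**The picking protocol.** Let $\xi_{\ell j}$ be independent exponential variables with mean 1, and put

$$\hat\beta_{\ell j}=-\ln\big(1-\hat w(a_j,v_\ell)\big)\in[0,\infty].$$

Relay $\ell$ ranks the indices $j\in[d]$ by decreasing $\hat\beta_{\ell j}/\xi_{\ell j}$, breaking ties by index. A *quota vector* is a list of nonnegative integers $t_1,\dots,t_k$ with sum at most $d$. For $\ell=1,\dots,k$ in turn, relay $\ell$ picks its $t_\ell$ highest-ranked indices among those not yet picked. The output is the indicator vector of all picked indices.

**Lemma 8 (Decoding).** *Suppose $\hat w$ reveals $\theta$. With probability at least $1/2$ over $\xi$, some quota vector produces an output within Hamming distance $d/4$ of $\theta$.*

*Proof.* Take $u$ and $\Delta$ from (6), and write $\Lambda_j=\Lambda_{u,j}(\hat w)$. Draw $R=R_u$ under $\hat w$, and independently draw $X\sim\nu$. By (1),

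$$\Lambda_j=\mathbf P\big(a_j\in R,\ R\cap(X\setminus\{a_j\})=\emptyset\big).$$

For $J\subseteq[k]$, put

$$\omega(J)=\mathbf P\big(\{\ell:v_\ell\in R\}=J,\ R\cap X=\emptyset\big),\qquad g_j(J)=1-\prod_{\ell\in J}\big(1-\hat w(a_j,v_\ell)\big).$$

Condition on the non-source nodes of $R$, and let $J$ index the relays among them. The sources then belong to $R$ independently, and $a_j$ does so with probability $g_j(J)$. So the conditional probability of $R\cap X=\emptyset$ is a product in which $a_j$ contributes the factor $1-\kappa_jg_j(J)$. For the event defining $\Lambda_j$, this factor is replaced by $g_j(J)$. Hence

$$\Lambda_j=\sum_J\omega(J)\frac{g_j(J)}{1-\kappa_jg_j(J)}.$$

It follows that $\sigma_j=\sum_J\omega(J)g_j(J)$ lies between $\Lambda_j/2$ and $\Lambda_j$.

Independently of $\xi$, draw independent Poisson variables $N_J$ with means $20\,\omega(J)/\Delta$. With the convention $0\cdot\infty=0$, define

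$$z_\ell=\sum_{J\ni\ell}N_J,\qquad B_\ell=\{j:z_\ell\hat\beta_{\ell j}>\xi_{\ell j}\},\qquad U=\bigcup_\ell B_\ell.$$

Each $B_\ell$ is an initial segment of the ranking of relay $\ell$. Thus $U$ is exactly the set picked under the quotas $t_\ell=|B_\ell\setminus\bigcup_{\ell'<\ell}B_{\ell'}|$. Also,

$$\mathbf P(j\notin U)=\mathbf E\prod_J\big(1-g_j(J)\big)^{N_J}=e^{-20\sigma_j/\Delta}.$$

By (6), all but at most $0.016d$ indices satisfy $|\Lambda_j-\Delta\theta_j|\le\Delta/400$. For such an index there are two cases.

- If $\theta_j=0$, then $\sigma_j\le\Delta/400$, so $\mathbf P(j\in U)\le1/20$.
- If $\theta_j=1$, then $\sigma_j\ge\Delta/4$, so $\mathbf P(j\notin U)\le e^{-5}<1/20$.

The expected distance between $\mathbf 1_U$ and $\theta$ is therefore less than $d/8$. Markov's inequality completes the proof. $\square$

Now consider true weights $w^\theta$ on $G_{n,k}$, indexed by a uniformly random $\theta$, in which all relays have the same incoming weights. Fix the seed sets $X^1,\dots,X^m$. Let $D_i^\ell$ indicate that, in cascade $i$, some seeded source has a live edge to $v_\ell$. Given $\theta$, these bits are independent, and their means $\pi_i(\theta)$ do not depend on $\ell$.

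**Lemma 9 (Local learners rarely reveal $\theta$).** *Suppose that $k\le cn$ and that (4) and (5) hold for the fixed seed sets. A local learner with at most $d/200$ bits of advice reveals $\theta$ with probability at most $e^{-d/100}$.*

*Proof.* Sources have no incoming edges, so the view of $v_\ell$ is determined by the seed sets and $D^\ell$. Draw $\xi$ independently of everything else. Fix $\xi$, the shared random string, an advice string and a quota vector. The ranking of relay $\ell$ is then a function of $D^\ell$ alone.

For each index, record which relay picked it, if any. There are at most $(k+1)^d$ possible records. A given record occurs exactly when each relay, faced with the earlier picks listed in that record, makes the picks listed for it. This imposes a separate condition on each $D^\ell$, so the records partition the data into rectangles. By Lemma 7, the output is within distance $d/4$ of $\theta$ with probability at most $e^{-d/40}$.

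There are $\binom{d+k}{k}\le e^{d/200}$ quota vectors when $k\le cn$, and at most $e^{d/200}$ advice strings. The probability that some choice of the two succeeds is thus at most $e^{-3d/200}$. By Lemma 8, the learner reveals $\theta$ with probability at most $2e^{-3d/200}\le e^{-d/100}$. $\square$

### A.4 Proof of Theorem 1

Use the weights (2), with $\theta$ uniform and $\tau^2=512\cdot10^7\epsilon$. Each $\pi_i(\theta)$ equals either $1/k$ or $1-(1-1/k)(1-\tau/k)$. So (4) holds with $p_i=1/k$ for every sequence of seed sets drawn from $\mu$. The hypotheses of the theorem imply (5).

Let $\nu$ be the point mass at $\{b_1\}$. Every follower has $\Lambda_{u,j}(w^\theta)=\Delta\theta_j$, where

$$\Delta=(1-1/k)^k\big(1-(1-\tau/k)^k\big)\ge\tau/8 .$$

Suppose $\mathcal E(\hat w)\le\epsilon$. At least half of the nodes are followers, so for some follower $u$ the difference $\psi=F_u^{\hat w}-F_u^{w^\theta}$ satisfies $\mathbf E_\mu\psi^2\le2\epsilon$. Then

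$$\frac1d\sum_j\big(\Lambda_{u,j}(\hat w)-\Delta\theta_j\big)^2=\frac1d\sum_j\big(\psi(\{b_1,a_j\})-\psi(\{b_1\})\big)^2\le4\,\mathbf E_\mu\psi^2\le8\epsilon\le10^{-7}\Delta^2.$$

Thus $\hat w$ reveals $\theta$. The seed sets are independent of $\theta$, so Lemma 9 bounds the probability of this event, averaged over $\theta$, by $e^{-d/100}$. The same bound therefore holds for some fixed $\theta$. $\square$

### A.5 Proof of Theorem 2

Put $L=32\ln(n/\epsilon)$, so that $\kappa=L/d$, and put $\tau^2=2^{14}\cdot10^7\,\epsilon L$. The function $\epsilon\ln(n/\epsilon)$ is increasing on $(0,1)$. For small enough $c$, the hypotheses therefore give $\tau\le2^{-13}/\ln n$, and hence $k^{-4096\tau}\ge e^{-1/2}$. So (5) holds. The bound on $k$ gives $\kappa(k+2)\le1/8$.

Take $\theta$ uniform and set

$$w(b_j,v_\ell)=1-e^{-1/(2kL)},\qquad w(a_j,v_\ell)=1-e^{-\tau\theta_j/(8kL)},$$

with all other weights equal to 1.

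**The seed sets.** Call a seed set *typical* if it contains between $L/2$ and $2L$ of the $b_j$, and at most $2L$ of the $a_j$. By Chernoff bounds and $m\le n^2/\epsilon$, all $m$ seed sets are typical except with probability at most $3me^{-L/8}\le3/n^2$.

For a typical seed set, $\pi_i(\theta)=1-e^{-x_i-y_i(\theta)}$. Here $x_i\in[1/(4k),1/k]$ is the contribution of the $b_j$, and $0\le y_i(\theta)\le\tau/(4k)\le\tau x_i$ is the contribution of the $a_j$. By concavity of $1-e^{-x}$, condition (4) holds with $p_i=1-e^{-x_i}$.

**The true marginal gains.** Let $\nu=\mu$. If $\theta_j=0$, then $\Lambda_{u,j}(w^\theta)=0$. By symmetry, all indices with $\theta_j=1$ have a common gain $\Delta=\Delta(\theta)$.

The set $R_u$ contains $u$, the hub and all relays. It contains each $b_j$ with probability at most $1/(2L)$, and each $a_j$ with $\theta_j=1$ with probability between $\tau/(16L)$ and $\tau/(8L)$. These events are independent. Given $a_j\in R_u$, the expected number of other seeded nodes in $R_u$ is thus at most

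$$\kappa(k+2)+\tfrac12+\tfrac\tau8\le\tfrac34.$$

Hence $\Delta\ge\tau/(64L)$. If $\theta=0$, set $\Delta=\tau/(64L)$.

**Accurate models reveal $\theta$.** Suppose $\mathcal E(\hat w)\le\epsilon$, and choose $u$ and $\psi$ as in Section A.4. The functions

$$\frac{\mathbf 1(a_j\in X)-\kappa}{\sqrt{\kappa(1-\kappa)}},\qquad j\in[d],$$

are orthonormal under $\mu$. Their inner products with $\psi$ are $\sqrt{\kappa(1-\kappa)}\,\big(\Lambda_{u,j}(\hat w)-\Delta\theta_j\big)$. Bessel's inequality gives

$$\frac1d\sum_j\big(\Lambda_{u,j}(\hat w)-\Delta\theta_j\big)^2\le\frac{2\epsilon}{d\kappa(1-\kappa)}\le\frac{4\epsilon}{L}\le10^{-7}\Delta^2.$$

So $\hat w$ reveals $\theta$. By Lemma 9, the success probability averaged over $\theta$ is at most $3/n^2+e^{-d/100}\le1/n$. The same bound holds for some fixed $\theta$. $\square$

## B Proofs for Section 4

### B.1 Proof of Theorem 3

**The algorithm.** Put $\beta(a,v)=-\ln(1-w(a,v))$. For cascade $i$ and step $t\ge1$, let $s_{itv}$ be the sum of $\beta(a,v)$ over the in-neighbors $a$ activated at time $t-1$. Given the seeds, the log-likelihood is $\mathcal L=\sum_v\mathcal L_v$, where

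$$\mathcal L_v=\sum_{(i,t):\ v\text{ activated at }t}\ln\big(1-e^{-s_{itv}}\big)\ -\sum_{(i,t):\ v\text{ still inactive after }t}s_{itv}.$$

Each $\mathcal L_v$ is determined by the view of $v$ and is concave in $\beta(\cdot,v)$, as observed in [3].

Let $\lambda=\delta/(2mr)$. Each node maximizes $\mathcal L_v$, to within $1/(2n)$, over weights in $[\lambda,1-\lambda]$. In the variables $\beta$, this is concave maximization over a box with polynomially bounded gradients, so it takes polynomial time. The node then rounds its weights to a fixed grid in $[\lambda,1-\lambda]$ that has spacing at most $\lambda/(4mr)$ and at most $9m^2r^2/\delta$ points.

**Analysis.** Let $w^\circ$ be the true weights clipped to $[\lambda,1-\lambda]$. Coupling the live edges shows that clipping changes each $F_u(X)$ by at most $r\lambda\le1/m$, and the law of the sample by at most $\delta/2$ in total variation. At a cost of $\delta/2$ in probability, we may therefore assume that the sample comes from $w^\circ$.

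The probability of a cascade is a sum of products, each with one factor $w_e$ or $1-w_e$ per edge. Rounding thus multiplies the likelihood of the sample by at least $(1-1/(4mr))^{mr}\ge3/4$. Consequently $\mathcal L(\hat w)\ge\mathcal L(w^\circ)-1$.

Fix a grid vector $w'$ whose excess error relative to $w^\circ$ exceeds $\epsilon/4$. Let $T_X$ be the total variation distance between the two cascade laws with seed set $X$. It bounds $|F_u^{w'}(X)-F_u^{w^\circ}(X)|$ for every $u$, so $\mathbf E\,T_X^2>\epsilon/4$. The Hellinger affinity of the two laws is at most $\sqrt{1-T_X^2}\le1-T_X^2/2$. Markov's inequality, applied to the square root of the likelihood ratio, gives

$$\mathbf P\big(\mathcal L(w')\ge\mathcal L(w^\circ)-1\big)\le e^{1/2}e^{-m\epsilon/8}.$$

There are at most $(9m^2r^2/\delta)^r$ grid vectors. For $m=\big\lceil C\frac r\epsilon\ln\frac{2r}{\epsilon\delta}\big\rceil$, the probability that any such $w'$ is returned is therefore at most $\delta/2$. Outside this event, the triangle inequality gives

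$$\sqrt{\mathcal E(\hat w)}\le\sqrt\epsilon/2+1/m\le\sqrt\epsilon.\qquad\square$$

### B.2 Proof of Proposition 4

(a) We use the standard facts on Rademacher complexity in [16, Chapter 26]. By (1), each $F_u^w$ is a convex combination of the $2^n$ functions $X\mapsto\mathbf 1(R\cap X\ne\emptyset)$, $R\subseteq V$. Massart's lemma bounds the Rademacher complexity of this convex hull by $\sqrt{2n\ln2/m}$.

The squared loss is 2-Lipschitz on $[0,1]$, so composing with it at most doubles the bound. Averaging over $u$ does not increase it. Symmetrization and the bounded differences inequality now show that, with probability at least $1-\delta$, empirical and expected losses differ by $O\big(\sqrt{(n+\ln(1/\delta))/m}\big)$ uniformly over all weights. This proves (a).

(b) Suppose a Bernoulli mean is estimated by the average of $M\sim\mathrm{Bin}(m,p)$ observations, and by 0 if $M=0$. The mean squared error is at most

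$$\mathbf E\frac1{M+1}\le\frac1{mp}.\tag{7}$$

Let $\bar F_u(X)$ be the frequency with which $u$ is influenced in the cascades seeded by $X$. By (7), the expected squared distance from $\bar F$ to $F^w$, in the norm defining $\mathcal E$, is at most $n/m$. Return weights $\hat w$ whose influence function is closest to $\bar F$ in that norm. This at most doubles the distance to $F^w$. $\square$

### B.3 Proof of Proposition 5

For an edge $(a,v)$, consider the cascades in which $a$ is the only seed in $N(v)\cup\{v\}$. Let $\hat w(a,v)$ be the fraction of them in which $v$ is activated at time 1, or 0 if there are none. By (7),

$$\mathbf E\big(\hat w(a,v)-w(a,v)\big)^2\le\sigma^2:=\frac1{m\kappa(1-\kappa)^{d_{\max}}}.$$

Fix $u$ and draw a fresh seed set $X$. Couple the live edges of $w$ and $\hat w$ using one uniform variable per edge. Explore backwards from $u$ in the live graph of $w$, processing discovered nodes one at a time. If the current node is a seed, stop. Otherwise reveal its incoming edges.

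Let $T$ be the set of processed nodes. It is independent of the sample. Its size is dominated by a geometric variable with parameter $\kappa$, so $\mathbf E|T|^2\le2/\kappa^2$.

The two models agree on whether $u$ is influenced unless they disagree on a revealed edge. Whether an edge is revealed is independent of its own uniform variable. Therefore

$$\big|F_u^{\hat w}(X)-F^w_u(X)\big|\le\mathbf E\Big[\sum_{v\in T}\sum_{a\in N(v)}|\hat w(a,v)-w(a,v)|\ \Big|\ X,\hat w\Big].$$

By Jensen's inequality and Cauchy–Schwarz, the mean square of the left side is at most $d_{\max}^2\sigma^2\,\mathbf E|T|^2$. Averaging over $u$ proves the claim. $\square$
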